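\documentclass[10pt,leqno]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sg}{\mathcal{S}_\gamma}
\newcommand{\DD}{\mathcal{D}_\delta^M}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[On the Necessity of Compact Smoothing]{On the Necessity of Compact Smoothing
in the Regularized Bilevel Kantorovich Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

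\begin{abstract}
Hillbrecht and Meyer obtain solutions of the quadratically regularized bilevel Kantorovich
problem by mollifying the controlled marginal. We determine how much of this smoothing can be
spared. The first marginals are densities with uniform positive lower and upper bounds, and the
second marginal is fixed, continuous, and positive; in dimension one, it is assumed to be minimal
at the endpoints. For twisted costs and small regularization parameters, we show that regularized
plans converge weakly to a regularized plan only if their marginals converge strongly. The bilevel
problem is then solvable for all lower semicontinuous objectives exactly if the (weakly
continuous) smoothing operator has compact range in $L^1$. For the quadratic cost on convex
domains, a uniform second marginal, and small regularization, we prove a sharp lower bound: the
Wasserstein distance between the plans belonging to $\mu$ and to the uniform density $\bar\mu$ is
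comparable to $W_1(\mu,\bar\mu)+\|\mu-\bar\mu\|_{L^2}^2$. Finally, for non-separable continuous
costs, the entropy is the only differentiable, strictly convex, superlinear integrand that yields
a weakly continuous solution operator.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the regularized bilevel Kantorovich problem
\begin{equation}\tag{BK$_\gamma^\TT$}\label{eq:BK}
\left\{\quad
\begin{aligned}
\inf_{\pi,\mu_1,c}\quad & \JJ(\pi,\mu_1)+\tfrac1{p\gamma}\|c-c_{\mathrm d}\|_{W^{1,p}(\Omega)}^p\\
\text{s.t.}\quad & c\in W^{1,p}(\Omega),\quad \mu_1\in\UU,\quad \pi=\Sg(c,\TT\mu_1).
\end{aligned}
\right.
\end{equation}
Here $\UU$ is a set of probability measures on $\Omega_1$, the operator $\TT$ turns them into
densities, and $\Sg(c,\mu)$ is the solution of the regularized transport problem on
$\Omega=\Omega_1\times\Omega_2$ with cost $c$, first marginal $\mu$, and a fixed second marginal
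$\mu_2$. Hillbrecht and Meyer \cite{HM22} introduced this problem for the quadratic regularization
of \cite{LMM21}, with $\TT$ a mollification followed by a constant shift. We use the formulation
on a fixed domain from the sequel \cite{HMM22}, which needs no extension of the cost by zero.

By \cite[Theorem~4.7]{HM22} and \cite[Proposition~2.7]{HMM22}, the mollified problem has a
solution for weakly-$*$ lower semicontinuous $\JJ$. The mollifier enters the proof through its
compactness. Its use is motivated by \cite[Example~4.2]{HM22}, one oscillating sequence of
marginals along which $\Sg$ is not weakly continuous. A single sequence does not tell us whether a
weaker smoothing would do, or whether another regularization would remove the difficulty.

The known positive results concern the regularization with respect to the product of the
marginals. There the plan is stable under weak perturbations of the marginals, see \cite{GNB21}
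for the entropy and \cite{BEZ22} for general divergences. In the quadratic case, it is even
locally Lipschitz continuous in the Wasserstein distance $W_1$ for suitable data
\cite[Theorem~5.1]{GN26}. For the Lebesgue measure as reference, which is preferred in
\cite[Remark~4.1]{HM22} because it does not depend on the control, the above example is the only
negative result that we are aware of.

We show that the behavior in that example is the rule. All first marginals below have uniform
positive lower and upper bounds, and $\mu_2$ is continuous and positive. Suppose that the cost is
twisted, that $\gamma$ is small, and, if $\Omega_2$ is an interval, that $\mu_2$ is minimal at its
endpoints. Then \emph{every} sequence of marginals that converges weakly but not strongly is a
counterexample (Theorem~\ref{thm:crit} and Lemma~\ref{lem:sparse}). Consequently, the existence
theorem holds for a weakly continuous $\TT$ if and only if $\TT(\UU)$ is compact in $L^1$
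(Theorem~\ref{thm:exist}). The cause is the sparsity of the plans, and if $\dim\Omega_2\ge2$, the
same statements hold for every sparse regularization. For the quadratic cost on convex domains,
uniform densities $\bar\mu$ and $\mu_2$, and small $\gamma$, we find the exact size of the defect
of the quadratic regularization (Theorem~\ref{thm:sharp}):
\[
W_1\big(\Sg(c,\mu),\Sg(c,\bar\mu)\big)\asymp W_1(\mu,\bar\mu)+\|\mu-\bar\mu\|_{L^2(\Omega_1)}^2 .
\]
We also prove that, for a non-separable cost, the entropy is the only regularization in the class
defined below for which $\Sg$ is weakly continuous at even one marginal
(Theorem~\ref{thm:entropy}).

That a nonlinearity can upgrade weak to strong convergence is a classical theme, see \cite{Vis84},
and we use the classical tool of Young measures. The particular difficulty here is that $\Sg$ is
nonlocal. The second dual variable reacts to the oscillations of the first marginal and may hide
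them completely, as Example~\ref{ex:hide} shows. Most of our work consists in controlling this
reaction.

Section~\ref{sec:prelim} provides dual solutions and a sparsity lemma. Section~\ref{sec:weak}
characterizes weak continuity, and Section~\ref{sec:sharp} contains the two-sided estimate. The
consequences for \eqref{eq:BK} are drawn in Section~\ref{sec:exist}.

\subsection{Notation and Standing Assumptions}

\subsubsection*{Domains}
For $i=1,2$, the set $\Omega_i\subset\R^{d_i}$ is the closure of a nonempty, bounded, connected,
open set $O_i$. Points of $\Omega_1$ and $\Omega_2$ are called $x$ and $y$. We write $|A|$ for the
Lebesgue measure of $A$, and $(u\oplus w)(x,y)=u(x)+w(y)$ as well as $(u\otimes w)(x,y)=u(x)w(y)$.
The functions $\pi(x,\cdot)$ are the \emph{rows} of a plan $\pi$.

\subsubsection*{Marginals}
We fix a strictly positive probability density $\mu_2\in C(\Omega_2)$. First marginals are taken
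from the sets
\[
\DD\coloneqq\Big\{\mu\in L^\infty(\Omega_1)\colon \delta\le\mu\le M,\
\int_{\Omega_1}\mu\dd x=1\Big\},\qquad 0<\delta<|\Omega_1|^{-1}<M,
\]
and we use representatives that satisfy the bounds everywhere. For uniformly bounded functions,
weak convergence in $L^2$ and weak-$*$ convergence as measures agree; both are denoted by $\weak$.
For probability measures, $W_1(\pi,\pi')$ is the supremum of $\int\psi\dd(\pi-\pi')$ over all
$1$-Lipschitz functions $\psi$.

\subsubsection*{Cost Function}
All costs are continuous. We call $c$ \emph{separable} if $c=c_1\oplus c_2$, and
\emph{nondegenerate} if, for all $y\ne y'$, every level set of $c(\cdot,y)-c(\cdot,y')$ is a null
set. We call $c$ \emph{twisted} if it is $C^1$ near $\Omega$ and the maps $\nabla_xc(x,\cdot)$ and
$\nabla_yc(\cdot,y)$ are injective on $\Omega_2$ and $\Omega_1$, respectively, for all
$(x,y)\in\Omega$. Twisted costs are nondegenerate by the implicit function theorem. Examples are
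$|x-y|^r$ with $r>1$.

\subsubsection*{Regularization}
The function $\Phi\in C([0,\infty))\cap C^1((0,\infty))$ is strictly convex, and
$\Phi'(t)\to\infty$ as $t\to\infty$. Its conjugate $\Phi^*(s)=\sup_{t\ge0}(st-\Phi(t))$ has the
continuous derivative
\[
f(s)=(\Phi')^{-1}(s)\quad\text{if }s>\Phi'(0+),\qquad f(s)=0\quad\text{otherwise}.
\]
Thus $f$ increases from $0$ to $\infty$, strictly so where it is positive. We call $\Phi$
\emph{sparse} if $\Phi'(0+)$ is finite. We then assume $\Phi'(0+)=0$, since adding a linear
function to $\Phi$ does not change the optimal plans. The \emph{quadratic} regularization is
$\Phi(t)=t^2/2$, for which $f(s)=s_+$.

\section{Preliminaries}\label{sec:prelim}

For $\gamma>0$, $c\in C(\Omega)$, and $\mu\in\DD$, the lower-level problem is
\begin{equation}\tag{KP$_\gamma$}\label{eq:KP}
\left\{\quad
\begin{aligned}
\inf\quad&\int_\Omega c\,\pi+\gamma\,\Phi(\pi)\dd(x,y)\\
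\text{s.t.}\quad&0\le\pi\in L^1(\Omega),\quad \int_{\Omega_2}\pi\dd y=\mu,\quad
\int_{\Omega_1}\pi\dd x=\mu_2,
\end{aligned}
\right.
\end{equation}
cf.\ \cite{LM21}. We describe its solution row by row. For a bounded measurable $g$ on $\Omega_2$
and $t>0$, there is exactly one number $a(g,t)$ such that
\[
\kappa(g,t)\coloneqq f\big(a(g,t)+g\big)\quad\text{satisfies}\quad\int_{\Omega_2}\kappa(g,t)\dd y=t .
\]
This number is continuous and strictly increasing in $t$, and
$|a(g,t)-a(g',t)|\le\|g-g'\|_\infty$. Hence $\kappa$ is continuous with respect to the supremum
norm. It does not change if a constant is added to $g$.

For the quadratic regularization, the existence of dual solutions is due to \cite{LMM21}. We need
general $\Phi$ and compactness in $C(\Omega_2)$. The proof below uses alternating maximization, as
is done in \cite{DG20} for the product of the marginals as reference measure.

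\begin{lemma}\label{lem:dual}
\emph{(i)} If $\alpha,\beta$ are bounded and $f(\alpha\oplus\beta-c/\gamma)$ is feasible for
\eqref{eq:KP}, then it is the unique solution.

\emph{(ii)} For every compact $\mathcal C\subset C(\Omega)$, there is a compact
$\BB\subset C(\Omega_2)$ with the following property. For all $c\in\mathcal C$ and $\mu\in\DD$,
there is $\beta\in\BB$ such that
\begin{equation}\label{eq:rep}
\pi(x,\cdot)=\kappa(g_x,\mu(x)),\qquad g_x\coloneqq\beta-c(x,\cdot)/\gamma,
\end{equation}
satisfies $\int\pi(x,y)\dd x=\mu_2(y)$ for every $y$, and thus solves \eqref{eq:KP}. If $\mu_2$ is
constant, then $|\beta(y)-\beta(y')|\le\|c(\cdot,y)-c(\cdot,y')\|_\infty/\gamma$.
\end{lemma}

\begin{proof}
We may take $\gamma=1$. For $\pi=f(\alpha\oplus\beta-c)$ and $\pi'\ge0$, we have
$\Phi(\pi')-\Phi(\pi)\ge(\alpha\oplus\beta-c)(\pi'-\pi)$, with equality only where $\pi'=\pi$.
Integration gives (i).

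For (ii), we may assume $\delta\le\mu_2\le M$. The constants $C$ below are uniform in $c$ and
$\mu$. For bounded $\alpha,\beta$, set $s=\alpha\oplus\beta$ and
\[
D(\alpha,\beta)\coloneqq\int_\Omega s\,(\mu\otimes\mu_2)-\Phi^*(s-c)\dd(x,y).
\]
Inserting $t=(1+\operatorname{sgn}s)\,\mu\otimes\mu_2$ into $\Phi^*(s-c)\ge(s-c)t-\Phi(t)$ gives
$D(\alpha,\beta)\le C-\delta^2\|s\|_{L^1}$. Hence $D(\alpha,\beta)\ge D(0,0)$ implies
$\|\alpha\oplus\beta\|_{L^1}\le C$. Take such a pair, normalized by $\int\beta\dd y=0$, so that
$\|\alpha\|_{L^1}+\|\beta\|_{L^1}\le C$.

We replace $\alpha$ by the maximizer $\alpha'(x)=a(\beta-c(x,\cdot),\mu(x))$ of $D(\cdot,\beta)$.
Then $\|\alpha'\|_{L^1}\le C$. Since $\beta\ge-C$ on half of $\Omega_2$, we have
$f(\alpha'-C)\le 2M/|\Omega_2|$ and thus $\alpha'\le C$. The maximizer $\beta'$ of
$D(\alpha',\cdot)$ satisfies $\beta'\le C$ for the same reason, and $\beta'\ge-C$ because
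$\alpha'\le C$ and $\mu_2\ge\delta$. After one more maximization in the first variable, both
functions are bounded by $C$. So there is a maximizing sequence bounded by $C$. By concavity, a
weak limit $(\alpha,\beta)$ is a maximizer, and its optimality conditions say that
$\pi=f(\alpha\oplus\beta-c)$ is feasible. After a modification of $\alpha$ and $\beta$ on null
sets, both marginal equations hold everywhere, which gives \eqref{eq:rep}.

It remains to prove equicontinuity. We have $\pi\le P$ with a uniform constant $P$. For every $y$,
the set $\{x\colon\pi(x,y)\ge\delta/(2|\Omega_1|)\}$ therefore has measure at least $\delta/(2P)$.
If $\beta(y')-\beta(y)\ge\|c(\cdot,y)-c(\cdot,y')\|_\infty+\eta$ with $\eta>0$, it follows that
\[
\mu_2(y')-\mu_2(y)\ge\frac{\delta}{2P}\,
\min\Big\{f(r+\eta)-f(r)\colon \frac{\delta}{2|\Omega_1|}\le f(r)\le P\Big\}>0 .
\]
This is impossible if $|y-y'|$ is small in terms of $\eta$, and always impossible if $\mu_2$ is
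constant. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

We write $\Sg(c,\mu)$ for the solution \eqref{eq:rep} and call $\beta$ a \emph{potential}. We also
set
\[
\alpha(x)\coloneqq a(g_x,\mu(x)),\qquad G\coloneqq\alpha\oplus\beta-c/\gamma,\qquad
S\coloneqq\{\pi>0\},
\]
so that $\pi=f(G)$. The sections of $S$ are denoted by $S_x\subset\Omega_2$ and
$S^y\subset\Omega_1$. The rows of $\pi$ are equicontinuous, each $S_x$ is relatively open, and
\begin{equation}\label{eq:sigma}
|S^y|\ge\sigma\coloneqq\min\mu_2/\sup\pi>0\qquad\text{for all }y\in\Omega_2 .
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $\Phi$ be sparse and $c$ twisted. There is $\gamma_0>0$ such that $\min_yG(x,y)<0$ for all
$\gamma\le\gamma_0$, all $\mu\in\DD$, and all $x\in\Omega_1$. In particular, every row of
$\Sg(c,\mu)$ has a zero.
\end{lemma}

\begin{proof}
Fix a closed ball $K\subset O_2$, put $m=\int_K\mu_2\dd y$, and choose $r>0$ with
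$M|B(0,r)|<m/2$. For $x,x_0\in\Omega_1$ with $|x-x_0|\ge r$, the function
$h=c(x_0,\cdot)-c(x,\cdot)$ has no critical point in $K$. By compactness, there are
$\eta,\theta>0$, independent of $x$ and $x_0$, such that
\[
\max_Kh\le\max_{\Omega_2}h-3\eta,\qquad \big|\{h\ge\max_{\Omega_2}h-\eta\}\big|\ge\theta .
\]
Let $\gamma$ be so small that $f(\eta/\gamma)>\max\{M/\theta,\,2M\|\mu_2\|_\infty/m\}$, and suppose
that $G(x_0,\cdot)\ge0$ for some $x_0$. The set $N=\{\gamma G(x_0,\cdot)>\eta\}$ has measure at
most $M/f(\eta/\gamma)$, so $\int_{K\setminus N}\mu_2\dd y\ge m/2$.

For $|x-x_0|\ge r$, we have $\gamma G(x,\cdot)=\gamma G(x_0,\cdot)+h+k$ with a constant $k$. If
$k+\max h>2\eta$, this row would have mass at least $\theta f(\eta/\gamma)>M$. Hence
$k+\max h\le2\eta$, and so $G(x,\cdot)\le0$ on $K\setminus N$. All the mass of $K\setminus N$ thus
comes from $B(x_0,r)$, which contradicts the choice of $r$.
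\end{proof}

\section{Weak Continuity of the Regularized Solution Operator}\label{sec:weak}

In this section, $\gamma>0$ is arbitrary. We use the fundamental theorem on Young measures
\cite[Theorem~6.2]{Ped97}: every sequence in $\DD$ has a subsequence $\{\mu^n\}$ for which there
is a measurable family $(\nu_x)$ of probability measures on $[\delta,M]$ with
\begin{equation}\label{eq:young}
\int_{\Omega_1}h(x,\mu^n(x))\dd x\to\int_{\Omega_1}\int h(x,t)\dd\nu_x(t)\dd x
\end{equation}
for all bounded Carath\'eodory functions $h$. If $\mu^n\weak\mu$, then $\nu_x$ has mean $\mu(x)$
for a.e.\ $x$.

\subsection{Weak Limits of Optimal Plans}

\begin{lemma}\label{lem:limit}
Let $c_n\to c$ uniformly and $\mu^n\weak\mu$ in $\DD$. Along a subsequence, \eqref{eq:young}
holds, the potentials converge uniformly to some $\hat\beta$, and $\Sg(c_n,\mu^n)\weak\hat\pi$,
where
\[
\hat\pi(x,\cdot)=\int\kappa(\hat g_x,t)\dd\nu_x(t),\qquad
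\hat g_x\coloneqq\hat\beta-c(x,\cdot)/\gamma .
\]
The marginals of $\hat\pi$ are $\mu$ and $\mu_2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual}, a subsequence of the potentials $\beta_n$ converges uniformly. Then
$\kappa(\beta_n-c_n(x,\cdot)/\gamma,t)(y)\to\kappa(\hat g_x,t)(y)$ uniformly on
$\Omega_1\times[\delta,M]\times\Omega_2$. For $\psi\in C(\Omega)$, we apply \eqref{eq:young} to
$h(x,t)=\int\psi(x,\cdot)\,\kappa(\hat g_x,t)\dd y$. The marginal constraints pass to the weak
limit.
\end{proof}

Even if $\hat\pi$ is optimal, $\hat\beta$ need not be a potential for the limit problem. The
following assumption excludes this effect.

\begin{assumption}\label{ass}
At least one of the following holds:
\begin{itemize}
\item[(a)] $d_2\ge2$ and $c$ is nondegenerate;
\item[(b)] $\Phi$ is quadratic and $\mu_2$ is constant;
\item[(c)] $\Phi$ is quadratic, $d_2=1$, $c$ is nondegenerate, and $\mu_2$ attains its minimum at
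both endpoints of $\Omega_2$.
\end{itemize}
\end{assumption}

The mollified and shifted second marginal of \cite{HMM22} is minimal on $\partial\Omega_2$. For
that marginal, normalized to mass one, the quadratic regularization and a twisted cost therefore
satisfy Assumption~\ref{ass} in every dimension.

\begin{proposition}\label{prop:rigid}
In the situation of Lemma~\ref{lem:limit}, let $\pi=\Sg(c,\mu)$ have the potential $\beta$, and
consider the condition
\begin{equation}\label{eq:rowwise}
\int\kappa(g_x,t)\dd\nu_x(t)=\kappa(g_x,\mu(x))\quad\text{on }\Omega_2,\quad
\text{for a.e.\ }x\in\Omega_1 .
\end{equation}
\emph{(i)} If \eqref{eq:rowwise} holds, then $\hat\pi=\pi$.

\noindent\emph{(ii)} Suppose that Assumption~\ref{ass} holds, or that $\nu_x$ is a Dirac measure
outside a set $A$ with $|A|<\sigma$. If $\hat\pi=\pi$, then $\hat\beta-\beta$ is constant and
\eqref{eq:rowwise} holds.
\end{proposition}

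\begin{proof}
Put $w=\hat\beta-\beta$.

Ad (i): Let $s=a(g_x,t)+g_x(y)$ and $\hat s=a(\hat g_x,t)+\hat g_x(y)$. Both $f(s)$ and
$f(\hat s)$ integrate to $t$ with respect to $\mathrm dy$, and to $\mu_2(y)$ with respect to
$\mathrm d\nu_x(t)\dd x$. Since $\hat s-s$ is the sum of $w(y)$ and a function of $(x,t)$, we get
\[
\iiint\big(f(\hat s)-f(s)\big)(\hat s-s)\dd y\dd\nu_x(t)\dd x=0 .
\]
As $f$ is monotone, $f(\hat s)=f(s)$ almost everywhere. Integration in $t$ gives $\hat\pi=\pi$.

Ad (ii): It suffices to show that $w$ is constant. Define
$\Theta_x(s)=\int f(a(\hat g_x,t)+s)\dd\nu_x(t)$. The rows of $\pi$ and $\hat\pi$ are continuous.
After discarding a null set of points $x$, we therefore have
\[
\Theta_x(\hat g_x(y))=\pi(x,y)=f\big(\alpha(x)+\hat g_x(y)-w(y)\big)\qquad\text{for all }y .
\]
Solving for $w$ yields
\begin{equation}\label{eq:H}
w=H_x\circ\hat g_x\quad\text{on }S_x,\qquad H_x(s)\coloneqq\alpha(x)+s-\Phi'(\Theta_x(s)).
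\end{equation}

\emph{The case $|A|<\sigma$.} By \eqref{eq:sigma}, every $y$ lies in $S_x$ for some $x\notin A$.
For this $x$, the function $H_x$ is constant on $\{\Theta_x>0\}$. So $w$ is locally constant, and
$\Omega_2$ is connected.

\emph{Case \emph{(a)}.} Suppose that $w$ is not constant. Then there is $y_0\in O_2$ such that $w$
is constant in no neighborhood of $y_0$. By \eqref{eq:sigma} and the equicontinuity of the rows,
there are an open ball $B\subset O_2$ around $y_0$ and a set $X$ of positive measure with
$B\subset S_x$ for all $x\in X$. Choose $\ell$ strictly between $\inf_Bw$ and $\sup_Bw$ such that
$L=B\cap\{w=\ell\}$ has empty interior; this excludes only countably many values.

The set $L$ is closed in $B$ and disconnects $B$. A totally disconnected, locally compact metric
space has topological dimension zero, and an open ball in $\R^{d_2}$ cannot be disconnected by a
set of dimension at most $d_2-2$, see \cite[Chapter~II and Theorem~IV~4]{HW41}. Hence $L$ contains
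a connected set $\Gamma$ with two distinct points $y,y'$.

Let $x\in X$. By \eqref{eq:H}, we have $H_x=\ell$ on the interval $\hat g_x(\Gamma)$. If this
interval had a nonempty interior $I$, then $B\cap\hat g_x^{-1}(I)$ would be a nonempty open subset
of $L$. Thus $\hat g_x(y)=\hat g_x(y')$. This means that
$c(x,y)-c(x,y')=\gamma(\hat\beta(y)-\hat\beta(y'))$ for all $x\in X$, contrary to nondegeneracy.

\emph{Cases \emph{(b)} and \emph{(c)}.} Now $\Theta_x$ is $1$-Lipschitz, and strictly increasing
where it is positive. Hence $H_x(s)=\alpha(x)+s-\Theta_x(s)$ is nondecreasing, and \eqref{eq:H}
shows for $y,y'\in S_x$ that
\[
w(y')>w(y)\quad\Longrightarrow\quad\pi(x,y')>\pi(x,y).
\]
Consider a path from $y_0$ to $y_1$ on which $w>w(y_0)$ except at the starting point. Let
$x\in S^{y_0}$. As long as the path stays in $S_x$, the row $\pi(x,\cdot)$ stays above
$\pi(x,y_0)>0$. By continuity, the path never leaves $S_x$, and we obtain
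\begin{equation}\label{eq:path}
\pi(x,y_1)>\pi(x,y_0)\quad\text{for all }x\in S^{y_0},\qquad\text{hence}\qquad
\mu_2(y_1)>\mu_2(y_0).
\end{equation}

Suppose that $w$ is not constant, and let $\min w<\ell<\max w$. Take a path in $O_2$ from
$\{w<\ell\}$ to $\{w>\ell\}$ and keep the part after its last visit to $\{w=\ell\}$. Then
\eqref{eq:path} applies, which is a contradiction in case (b).

In case (c), let $y_0,y_1$ be the endpoints of a component of $O_2\cap\{w>\ell\}$, labeled so that
$w(y_0)=\ell$. If $w(y_1)>\ell$, then $y_1$ is an endpoint of $\Omega_2$, and \eqref{eq:path}
contradicts the minimality of $\mu_2(y_1)$. If $w(y_1)=\ell$, we apply \eqref{eq:path} to points
approaching $y_1$ and obtain $\pi(x,y_1)\ge\pi(x,y_0)>0$ on $S^{y_0}$. Exchanging the endpoints
gives equality. Then $c(\cdot,y_0)-c(\cdot,y_1)$ is constant on $S^{y_0}$, contrary to
nondegeneracy.
\end{proof}

Condition \eqref{eq:rowwise} is trivial for Dirac measures. Part (i) thus shows, without
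Assumption~\ref{ass}, that for $\mu^n\in\DD$
\begin{equation}\label{eq:strong}
c_n\to c\text{ uniformly},\quad\mu^n\to\mu\text{ in }L^1(\Omega_1)
\quad\Longrightarrow\quad\Sg(c_n,\mu^n)\weak\Sg(c,\mu).
\end{equation}

\subsection{Sparsity Enforces Strong Convergence}

\begin{theorem}\label{thm:crit}
Let $\Phi$ be sparse, let Assumption~\ref{ass} hold, and let $\mu^n\weak\mu$ in $\DD$. Denote by
$E$ the set of all $x$ for which the row $\Sg(c,\mu)(x,\cdot)$ has a zero.

\emph{(i)} If $\Sg(c,\mu^n)\weak\Sg(c,\mu)$, then $\mu^n\to\mu$ in $L^1(E)$. In particular, if
almost every row has a zero, then
\[
\Sg(c,\mu^n)\weak\Sg(c,\mu)\quad\Longleftrightarrow\quad\mu^n\to\mu\ \text{ in }L^1(\Omega_1).
\]

\emph{(ii)} Let $\Phi$ be quadratic, and set $\tau(x)=\int_{\Omega_2}(g_x-\min g_x)\dd y$ with
$g_x$ from \eqref{eq:rep}. Then, with no condition on $E$,
\[
\Sg(c,\mu^n)\weak\Sg(c,\mu)\quad\Longleftrightarrow\quad
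\min\{\mu^n,\tau\}\to\min\{\mu,\tau\}\ \text{ in }L^1(\Omega_1).
\]
\end{theorem}

\begin{proof}
It suffices to argue along subsequences as in Lemma~\ref{lem:limit}. By
Proposition~\ref{prop:rigid}, the plans converge to $\Sg(c,\mu)$ exactly if \eqref{eq:rowwise}
holds.

Ad (i): Let $x\in E$ satisfy \eqref{eq:rowwise}. Since $\Omega_2$ is connected, there is $y$ with
$\alpha(x)+g_x(y)=0$. At this point, $\kappa(g_x,t)$ vanishes for $t=\mu(x)$ and is positive for
all $t>\mu(x)$. Hence $\nu_x$ has no mass above its mean $\mu(x)$, so it is a Dirac measure. Now
\eqref{eq:young} with $h(x,t)=\one_E(x)|t-\mu(x)|$ gives the convergence in $L^1(E)$. The reverse
implication is \eqref{eq:strong}.

Ad (ii): Here $E=\{\mu\le\tau\}$. For $t\ge\tau(x)$, the row
$\kappa(g_x,t)=g_x-\min g_x+(t-\tau(x))/|\Omega_2|$ is affine in $t$. For every $t>0$, the value
of $\kappa(g_x,t)$ at a minimizer of $g_x$ is $(t-\tau(x))_+/|\Omega_2|$. For $x\notin E$,
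condition \eqref{eq:rowwise} thus implies $\int(t-\tau(x))_+\dd\nu_x=\int(t-\tau(x))\dd\nu_x$,
i.e., $\nu_x$ is concentrated on $[\tau(x),\infty)$. By affinity, this is also sufficient. For
$x\in E$, we have seen that \eqref{eq:rowwise} holds exactly if $\nu_x$ is a Dirac measure. In both
cases, the condition is equivalent to $\min\{t,\tau(x)\}=\min\{\mu(x),\tau(x)\}$ for
$\nu_x$-a.e.\ $t$. The claim follows from \eqref{eq:young}.
\end{proof}

\begin{example}\label{ex:hide}
Assumption~\ref{ass} cannot be omitted. Let $\Omega_1=\Omega_2=[0,1]$, $c=0$, and let $\Phi$ be
quadratic. Put $b=-\frac14$ on $[0,\frac12)$ and $b=1$ on $[\frac12,1]$. Define
$\alpha_n(x)=b(x)$ if $\lfloor4nx\rfloor$ is even, and $\alpha_n(x)=-\frac12$ otherwise. The plans
$\pi_n=(\alpha_n(x)+y)_+$ have a common second marginal, which is continuous and positive. They are
optimal by Lemma~\ref{lem:dual}(i), and so is their weak limit
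\[
\tfrac12(b(x)+y)_++\tfrac12\big(y-\tfrac12\big)_+
=\Big(\tfrac12b(x)+\tfrac12y+\tfrac12\big(y-\tfrac12\big)_+\Big)_+ .
\]
For $x<\frac12$, the rows of the limit vanish on $[0,\frac14]$, and yet the first marginals
oscillate between $\frac18$ and $\frac9{32}$. Since $c=0$, all plans may be divided by their common
mass to obtain probability densities.
\end{example}

\subsection{Other Regularizations}

Giving up sparsity is not enough to restore weak continuity. The next result is in the spirit of
the characterizations of exponential means in \cite{Nag30} and of the entropy in \cite{Csi91}. The
stability of the entropic problem is well known, see \cite{GNB21}; our contribution is the
converse.

\begin{theorem}\label{thm:entropy}
Let $c$ be non-separable, and let $\mu$ be a probability density with positive lower and upper
bounds. The following are equivalent:
\begin{itemize}
\item[(i)] For all $\delta,M$ and all $\mu^n\in\DD$ with $\mu^n\weak\mu$, there holds
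$\Sg(c,\mu^n)\weak\Sg(c,\mu)$.
\item[(ii)] $\Phi(t)=k\,t\log t+k_1t+k_0$ with $k>0$ and $k_0,k_1\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (ii), $f$ is an exponential function. Hence $\kappa(g,t)=t\,\kappa(g,1)$, and
\eqref{eq:rowwise} always holds.

Assume (i). Let $A\subset\Omega_1$ with $|A|<\sigma$, let $0<r<1<R$ be rational, and define
$\theta$ by $\theta r+(1-\theta)R=1$. Let $\chi$ be $1$-periodic with $\chi=r$ on $[0,\theta)$ and
$\chi=R$ on $[\theta,1)$. We multiply $\mu$ on $A$ by $\chi(n\,x\cdot e_1)$ and normalize the mass
by a factor tending to one. The resulting sequence converges weakly to $\mu$. Its Young measure
gives the weights $\theta$ and $1-\theta$ to $r\mu(x)$ and $R\mu(x)$ for $x\in A$, and it is a
Dirac measure elsewhere. Finitely many such sets $A$ cover $\Omega_1$. By
Proposition~\ref{prop:rigid}(ii), we thus have for a.e.\ $x$ and all rational $r,R$ as above
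\[
\frac{\kappa(g_x,R\mu(x))-\kappa(g_x,\mu(x))}{R-1}
=\frac{\kappa(g_x,\mu(x))-\kappa(g_x,r\mu(x))}{1-r}.
\]
Therefore $\kappa(g_x,t)$ is affine in $t>0$. It tends to zero in $L^1(\Omega_2)$ as
$t\searrow0$, so $\kappa(g_x,t)=t\,q(x,\cdot)$ with $q(x,\cdot)=\kappa(g_x,1)$. By continuity,
this holds for all $x$. Letting $t\to\infty$ shows that $q>0$.

Since $c$ is not separable, there are $y,y'$ such that $h(x)=g_x(y)-g_x(y')$ is not constant. Put
$\varrho(x)=q(x,y)/q(x,y')$. From $\Phi'(t\,q(x,\cdot))=a(g_x,t)+g_x$, we infer
\[
\Phi'(\varrho(x)\,t)-\Phi'(t)=h(x)\qquad\text{for all }t>0,\ x\in\Omega_1 .
\]
So the continuous function $\varrho$ is not constant, and its range contains an open interval. The
numbers $z>0$ for which $\Phi'(zt)-\Phi'(t)$ does not depend on $t$ form a multiplicative group.
As this group contains an open interval, it is all of $(0,\infty)$. The continuous increasing
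function $\Phi'-\Phi'(1)$ therefore turns products into sums, and so it is a positive multiple of
the logarithm.
\end{proof}

\section{A Sharp Lower Bound for the Quadratic Regularization}\label{sec:sharp}

We now quantify Theorem~\ref{thm:crit} in a model case. Throughout this section, $\Phi$ is
quadratic, $\Omega_1,\Omega_2\subset\R^d$ are convex, $c(x,y)=\frac12|x-y|^2$, and
$\mu_2=|\Omega_2|^{-1}$. We put $\bar\mu=|\Omega_1|^{-1}$, and the symbols $\beta$, $G$, and $S$
refer to $\bar\pi=\Sg(c,\bar\mu)=G_+$. We assume that
\begin{equation}\label{eq:strict}
\min_{y\in\Omega_2}G(x,y)<0\qquad\text{for all }x\in\Omega_1,
\end{equation}
which holds for small $\gamma$ by Lemma~\ref{lem:sparse}. Constants $C$ depend only on the domains
and on $\gamma$, $\delta$, and $M$. Norms without subscript are $L^2$-norms. The function $G$ is
Lipschitz continuous, by Lemma~\ref{lem:dual} and because $\alpha(x)=a(g_x,\bar\mu)$.

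For the uniform marginals, the Lebesgue measure and the product of the marginals differ only by a
factor. The separate concavity of $G$ and the Lipschitz continuity of the sections are therefore
known, see \cite[Lemma~3.2]{GNR25} and \cite[Proposition~4.1]{GBN25}. We include the short
arguments.

\begin{lemma}\label{lem:geom}
\emph{(i)} Every $y\in\Omega_2$ maximizes $G(x,\cdot)$ for some $x\in\Omega_1$.

\emph{(ii)} For all $x$, $y$, and $r\ge0$,
\begin{equation}\label{eq:thin}
|\{|G(x,\cdot)|\le r\}|+|\{|G(\cdot,y)|\le r\}|\le Cr .
\end{equation}
In particular, $|S_x\triangle S_{x'}|\le C|x-x'|$ and $|S^y\triangle S^{y'}|\le C|y-y'|$.

\emph{(iii)} There is $r_0>0$ such that $|\{G(x,\cdot)\in I\}|\ge|I|/C$ for all $x$ and all
intervals $I\subset[-r_0,r_0]$.
\end{lemma}

\begin{proof}
Ad (i): Let $\bar x\in\Omega_1$ be the barycenter of $S^y$. Since $G(\cdot,y')-G(\cdot,y)$ is
affine, every $y'$ satisfies
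\[
0=\int_{\Omega_1}G(x,y')_+-G(x,y)_+\dd x\ge\int_{S^y}G(x,y')-G(x,y)\dd x
=|S^y|\big(G(\bar x,y')-G(\bar x,y)\big).
\]

Ad (ii): As $G(x,\cdot)-G(\bar x,\cdot)$ is affine, (i) shows that $G(x,\cdot)$ has a touching
affine majorant at every point. So it is concave. Its maximum is at least $h=|\Omega|^{-1}$. For
$0<r<h$, the homothety with ratio $\lambda=(h-r)/(h+r)$ centered at a maximizer maps
$\{G(x,\cdot)\ge-r\}$ into $\{G(x,\cdot)\ge r\}$. Hence
$|\{-r\le G(x,\cdot)<r\}|\le(1-\lambda^d)|\Omega_2|\le Cr$. This gives the bound for the first term
in \eqref{eq:thin}, and the second is symmetric. The bounds for the sections follow because $G$ is
Lipschitz continuous.

Ad (iii): By \eqref{eq:strict} and compactness, there is $r_0>0$ with $\max G(x,\cdot)\ge2r_0$ and
$\min G(x,\cdot)\le-2r_0$ for all $x$. Hence $\Omega_2$ contains two balls of the same radius,
independent of $x$, on which $G(x,\cdot)>r_0$ and $G(x,\cdot)<-r_0$, respectively. The parallel
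segments that join corresponding points of these balls lie in $\Omega_2$. Each of them meets
$\{G(x,\cdot)\in I\}$ in a set of length at least $|I|/\operatorname{Lip}(G)$. Fubini's theorem
gives the claim.
\end{proof}

Our test functions will be supported where no admissible oscillation of the first marginal can
switch the plan off. Put $\eta=\delta/(3|\Omega_2|)$ and
\[
Q\coloneqq\{(x,y)\in\Omega\colon G(x,y)>\max G(x,\cdot)-\eta\}.
\]
Since $\max G(x,\cdot)\ge3\eta$, we have $Q\subset S$.

\begin{lemma}\label{lem:Z}
There is a linear operator $Z$, defined on the pairs
$(m_1,m_2)\in L^2(\Omega_1)\times L^2(\Omega_2)$ with equal integrals, such that $Z(m_1,m_2)$
vanishes outside $Q$ and has the marginals $m_1$ and $m_2$. It is bounded from $L^2\times L^2$ to
$L^2$ and from $C^{0,1}\times C^{0,1}$ to $C^{0,1}$. Moreover,
\begin{equation}\label{eq:gap}
\|u\|+\|w\|\le C\|u\oplus w\|_{L^2(Q)}\qquad\text{whenever }\int_{\Omega_2}w\dd y=0 .
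\end{equation}
\end{lemma}

\begin{proof}
The set $Q$ is relatively open and, by Lemma~\ref{lem:geom}(i), projects onto both factors. So
there are finitely many nonempty, relatively open rectangles $U_i\times V_i\subset Q$ such that the
$U_i$ cover $\Omega_1$ and the $V_i$ cover $\Omega_2$. Fix subordinate Lipschitz partitions of
unity $(\chi_i)$ and $(\xi_i)$, and Lipschitz probability densities $\rho_i$ and $\rho_i'$
supported in $U_i$ and $V_i$.

The function $Z_0=\sum_i(\chi_im_1)\otimes\rho_i'$ has the first marginal $m_1$. Its second
marginal is $m_2-e$ for some $e$ with mean zero. Since $\Omega_2$ is connected, the intersection
graph of the $V_i$ has a spanning tree. We start from the pieces $\xi_ie$ and proceed from the
leaves to the root. At each step, we pass the integral of a piece to its parent, using a fixed
Lipschitz probability density supported in the intersection of the two sets. This standard
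procedure gives $e=\sum_ie_i$, where $e_i$ has mean zero, vanishes outside $V_i$, and depends
linearly and boundedly on $e$ in both norms. Then $Z(m_1,m_2)=Z_0+\sum_i\rho_i\otimes e_i$ has the
asserted properties.

Finally, let $k=|\Omega_2|^{-1}\int u\dd x$. Then
$\|u\|^2+\|w\|^2=\int_QZ(u,w+k)\,(u\oplus w)\dd(x,y)$, and the Cauchy--Schwarz inequality gives
\eqref{eq:gap}.
\end{proof}

With $S$ in place of $Q$, the coercivity \eqref{eq:gap} also underlies the spectral analysis in
\cite{GNR25}.

\begin{theorem}\label{thm:sharp}
Under the assumptions of this section, all $\mu\in\DD$ satisfy
\[
\frac1C\Big(W_1(\mu,\bar\mu)+\|\mu-\bar\mu\|^2\Big)
\le W_1\big(\Sg(c,\mu),\Sg(c,\bar\mu)\big)
\le C\Big(W_1(\mu,\bar\mu)+\|\mu-\bar\mu\|^2\Big).
\]
\end{theorem}

\begin{proof}
Write $\pi=\Sg(c,\mu)=(G+u\oplus w)_+$ with $\int w\dd y=0$. By Lemma~\ref{lem:dual}, we have
$\|u\|_\infty+\|w\|_{C^{0,1}}\le C$. Put $\Delta=\pi-\bar\pi$ and $W=W_1(\pi,\bar\pi)$.

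\emph{Step 1: Reduction to $\|w\|_\infty\le\eta$.} Consider a sequence of marginals along which
$W$ or $W_1(\mu,\bar\mu)+\|\mu-\bar\mu\|^2$ tends to zero. In both cases, the marginals converge
weakly to $\bar\mu$ and the plans to $\bar\pi$, see \eqref{eq:strong}.
Proposition~\ref{prop:rigid}(ii), with Assumption~\ref{ass}(b), then shows that $w\to0$ uniformly.
Hence both quantities have a positive lower bound on the set of marginals with
$\|w\|_\infty>\eta$. They are also bounded above, so the theorem holds on that set. From now on,
let $\|w\|_\infty\le\eta$.

\emph{Step 2: The remainder.} We split
\begin{equation}\label{eq:split}
\Delta=\one_S\,(u\oplus w)+R,\qquad
R=\begin{cases}(-G-u\oplus w)_+&\text{on }S,\\ (G+u\oplus w)_+&\text{on }\Omega\setminus S.\end{cases}
\end{equation}
Every row of $\pi$ has mass at least $\delta$, so its maximum is at least $3\eta$. Thus
$u(x)\ge2\eta-\max G(x,\cdot)$, and $G+u\oplus w>0$ on $Q$. Consequently, $\Delta=u\oplus w$ on
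$Q$, and
\begin{equation}\label{eq:test}
\int_\Omega Z(m_1,m_2)\,\Delta\dd(x,y)=\int_{\Omega_1}m_1u\dd x+\int_{\Omega_2}m_2w\dd y .
\end{equation}

\emph{Step 3: The lower bound.} We take $m_1(x)=|S_x|$ and $m_2(y)=|S^y|$ in \eqref{eq:test}. These
functions have equal integrals, and they are Lipschitz continuous by Lemma~\ref{lem:geom}(ii). The
right-hand side becomes $\int_Su\oplus w$, which equals $-\int_\Omega R$ by \eqref{eq:split},
because $\int_\Omega\Delta=0$. Next, we take $(m_1,m_2)=(0,w)$. The two choices give
\begin{equation}\label{eq:Rw}
\int_\Omega R\dd(x,y)\le CW\qquad\text{and}\qquad\|w\|^2\le CW .
\end{equation}
Set $v=\min\{|u|/2,r_0\}$, so that $|u|\le Cv$, and consider the layer
\[
L=\{u(x)>0,\ -v(x)<G<0\}\cup\{u(x)<0,\ 0<G<v(x)\}\subset\Omega .
\]
On $L$, formula \eqref{eq:split} gives $R\ge v-|w|$. Where $|w|\le v/2$, this means $v\le2R$. On
the rest of $L$, we have $|G|<v<2|w|$. Since $R\ge0$, it follows that
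\[
v\,\one_L\le2R+2|w|\,\one_{\{|G|\le2|w|\}}\quad\text{on }\Omega .
\]
We integrate the left-hand side first in $y$, using Lemma~\ref{lem:geom}(iii), and the last term
first in $x$, using \eqref{eq:thin}. Together with \eqref{eq:Rw}, this yields
\[
\|u\|^2\le C\|v\|^2\le C\Big(\int_\Omega R\dd(x,y)+\|w\|^2\Big)\le CW .
\]
As $|\Delta|\le|u\oplus w|$, we obtain $\|\mu-\bar\mu\|^2\le C(\|u\|^2+\|w\|^2)\le CW$. Test
functions that depend only on $x$ show $W_1(\mu,\bar\mu)\le W$.

\emph{Step 4: The upper bound.} As in the proof of \cite[Proposition~4.6]{HM22}, the monotonicity
of the positive part gives $\|\Delta\|^2\le\int\Delta\,(u\oplus w)=\int u\,(\mu-\bar\mu)\dd x$.
Since $\Delta=u\oplus w$ on $Q$, estimate \eqref{eq:gap} implies
$\|u\|+\|w\|\le C\|\mu-\bar\mu\|$. Moreover,
\[
R\le|u\oplus w|\,\one_{\{|G|\le|u\oplus w|\}}
\le2|u|\,\one_{\{|G|\le2|u|\}}+2|w|\,\one_{\{|G|\le2|w|\}},
\]
so \eqref{eq:thin} shows that $\int_\Omega R\le C\|\mu-\bar\mu\|^2$.

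Let $\psi$ be $1$-Lipschitz on $\Omega$ and, without loss of generality, $\|\psi\|_\infty\le C$.
By \eqref{eq:gap}, the direct sums form a closed subspace of $L^2(S)$. The orthogonal projection
of $\psi$ onto it can be written as $\varphi_1\oplus\varphi_2$ with
$\|\varphi_1\|+\|\varphi_2\|\le C$. The normal equations read
\[
|S_x|\,\varphi_1(x)=\int_{S_x}\psi(x,\cdot)-\varphi_2\dd y,\qquad
|S^y|\,\varphi_2(y)=\int_{S^y}\psi(\cdot,y)-\varphi_1\dd x .
\]
The measures of the sections are bounded below, cf.\ \eqref{eq:sigma}. Hence $\varphi_1$ and
$\varphi_2$ are bounded by $C$. The first equation and Lemma~\ref{lem:geom}(ii) then give
$\operatorname{Lip}(\varphi_1)\le C$. Since $\psi-\varphi_1\oplus\varphi_2$ is orthogonal to
$\one_S(u\oplus w)$ and the second marginal of $\Delta$ vanishes, we arrive at
\[
\int_\Omega\psi\,\Delta=\int_\Omega(\psi-\varphi_1\oplus\varphi_2)\,R
+\int_{\Omega_1}\varphi_1\,(\mu-\bar\mu)
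\le C\big(\|\mu-\bar\mu\|^2+W_1(\mu,\bar\mu)\big).\qedhere
\]
\end{proof}

To illustrate the theorem, let $\mu^n$ be $\bar\mu+\varepsilon\sin(n\,x\cdot e_1)$, normalized to
mass one, with small $\varepsilon>0$. Then $W_1(\mu^n,\bar\mu)\to0$, whereas every weak limit of
the plans has a distance of exact order $\varepsilon^2$ from $\bar\pi$. The lower bound can also be
read as a stability estimate for the identification problem that motivates \cite{HM22}. A weak
observation of the plan controls the marginal in a strong norm,
$\|\mu-\bar\mu\|\le C\,W_1(\Sg(c,\mu),\bar\pi)^{1/2}$, and the sequence $\mu^n$ shows that the
exponent $1/2$ is optimal.

\section{Existence and Non-Existence of Optimal Solutions}\label{sec:exist}

We return to \eqref{eq:BK}. Let $\Omega$ have a Lipschitz boundary, let $d_1+d_2<p<\infty$, and
let $c_{\mathrm d}\in W^{1,p}(\Omega)$. The set $\UU$ of probability measures is nonempty and
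weakly-$*$ compact. The possibly nonlinear operator $\TT\colon\UU\to\DD$ satisfies
$\TT\mu_1^n\weak\TT\mu_1$ whenever $\mu_1^n\weak^*\mu_1$. By an \emph{objective}, we mean a
real-valued, weakly-$*$ lower semicontinuous functional of the pair of measures $(\pi,\mu_1)$.
Examples are the tracking functionals
\begin{equation}\label{eq:track}
\JJ(\pi,\mu_1)=\|\pi-\pi^{\mathrm d}\|_{W^{1,p}(\Omega)^*},\qquad
\pi^{\mathrm d}\in L^\infty(\Omega),
\end{equation}
which are of the kind suggested in the introduction of \cite{HM22}.

\begin{theorem}\label{thm:exist}
Let $\Phi$ be sparse and let Assumption~\ref{ass} hold for $c_{\mathrm d}$. Suppose that, for every
$\mu_1\in\UU$, almost every row of $\Sg(c_{\mathrm d},\TT\mu_1)$ has a zero. By
Lemma~\ref{lem:sparse}, the latter is true if $c_{\mathrm d}$ is twisted and $\gamma\le\gamma_0$.
Then the following are equivalent:
\begin{itemize}
\item[(i)] $\TT(\UU)$ is compact in $L^1(\Omega_1)$.
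\item[(ii)] \eqref{eq:BK} has a globally optimal solution for every objective.
\item[(iii)] \eqref{eq:BK} has a globally optimal solution for every objective of the form
\eqref{eq:track}.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): We follow the proof of \cite[Theorem~4.7]{HM22}. The objective is bounded
below on the weakly-$*$ compact set of pairs of probability measures. Along a minimizing sequence,
$\{c_n\}$ is therefore bounded in $W^{1,p}(\Omega)$. For a subsequence, $c_n\to c$ weakly in
$W^{1,p}(\Omega)$ and uniformly, and $\mu_1^n\weak^*\mu_1\in\UU$. By (i), we have
$\TT\mu_1^n\to\TT\mu_1$ in $L^1(\Omega_1)$. So the plans converge weakly to $\Sg(c,\TT\mu_1)$ by
\eqref{eq:strong}, and lower semicontinuity shows that the limit is optimal.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i): Suppose that $\TT(\UU)$ is not compact. Since $\UU$ is compact and
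metrizable, there is a sequence $\mu_1^n\weak^*\mu_1$ in $\UU$ with
$\inf_n\|\TT\mu_1^n-\TT\mu_1\|_{L^1}>0$. Along a subsequence, the plans
$\pi_n=\Sg(c_{\mathrm d},\TT\mu_1^n)$ converge weakly to some $\pi^{\mathrm d}\in L^\infty(\Omega)$
with first marginal $\TT\mu_1$. Theorem~\ref{thm:crit}(i) gives
\begin{equation}\label{eq:notopt}
\pi^{\mathrm d}\ne\Sg(c_{\mathrm d},\TT\mu_1).
\end{equation}
We use this $\pi^{\mathrm d}$ in \eqref{eq:track}. Because $W^{1,p}(\Omega)$ embeds compactly in
$C(\Omega)$, the feasible points $(\pi_n,\mu_1^n,c_{\mathrm d})$ show that the infimum in
\eqref{eq:BK} is zero. A minimizer would thus have the cost $c_{\mathrm d}$ and a control $\mu_1'$
with $\pi^{\mathrm d}=\Sg(c_{\mathrm d},\TT\mu_1')$. Comparing first marginals gives
$\TT\mu_1'=\TT\mu_1$, in contradiction to \eqref{eq:notopt}.
\end{proof}

Under these assumptions, the mollifier may therefore be replaced by any weakly continuous operator
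into $\DD$ with compact range in $L^1$, and by no other. In particular, the box constraints
$\UU=\DD$ with $\TT=\mathrm{id}$ do not guarantee a solution, however close $\delta$ and $M$ are.

The proof also settles the unsmoothed problem for the other regularizations, for every $\gamma>0$
and every non-separable $c_{\mathrm d}$. If $\Phi$ is an entropy, then \eqref{eq:rowwise} always
holds, and the first part of the proof gives existence without (i). For every other $\Phi$,
Theorem~\ref{thm:entropy} provides bounds $\delta,M$ and a sequence in $\UU=\DD$ that satisfies
\eqref{eq:notopt} with $\TT=\mathrm{id}$. The corresponding tracking problem has no solution.

\end{document}
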